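# A short convergence proof for hybrid projection with Cesàro means of a nonexpansive mapping, for split equilibrium problems and systems of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deepho, Martínez-Moreno, Sitthithakerngkiet and Kumam gave a strong convergence theorem for a hybrid projection method in real Hilbert spaces. The method seeks a common solution, assumed to exist, of a split equilibrium problem, a finite system of variational inequalities and a fixed point problem. We give a short elementary proof that uses no weak convergence, demiclosedness or ergodic lemma. As in the original proof, the Cesàro mean is that of the iterates $I,S,\dots,S^n$ of a nonexpansive mapping. Our argument also covers finite and periodic families, doubles the range of the step size $\gamma$, and drops two assumptions on the bifunctions. Two examples show that the printed statement is false if its summation range is taken literally, or if the iterates are replaced by an arbitrary sequence of nonexpansive mappings.

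*MSC:* 47H09, 47H10, 49J40

*Keywords:* Split equilibrium problem; System of variational inequalities; Shrinking projection; Cesàro means

## 1. Introduction

Throughout, $C$ and $Q$ are nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is bounded and linear. An arrow denotes convergence in norm, $P_C$ is the metric projection onto $C$, and $Fix(S)$ is the fixed point set of $S$. A mapping is *nonexpansive* if it is $1$-Lipschitz. For $\eta>0$, a mapping $B$ is *$\eta$-inverse-strongly monotone* ($\eta$-ism) if, on its domain,

$$\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2.$$

We consider the following two problems.

**Problem 1** (*Split equilibrium*). For a bifunction $F:K\times K\to\mathbb R$, write $EP(F)=\{x\in K:F(x,y)\ge0\ \forall y\in K\}$. Given bifunctions $F_1$ on $C$ and $F_2$ on $Q$, find a point of

$$\Gamma=\{x\in EP(F_1):Ax\in EP(F_2)\}.$$

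This problem is due to Moudafi [2]. For $F_1=F_2=0$ it is the split feasibility problem of Censor and Elfving [3].

**Problem 2** (*General system of variational inequalities*). Given $B_i:C\to H_1$ and $\lambda_i>0$, find $x_1^*,\dots,x_N^*\in C$ such that, with $x_{N+1}^*=x_1^*$,

$$\langle\lambda_iB_ix_i^*+x_{i+1}^*-x_i^*,\,x-x_{i+1}^*\rangle\ge0,\qquad x\in C,\ 1\le i\le N.$$

Ceng, Wang and Yao [4] treated $N=2$. The $i$th inequality says that $x_{i+1}^*=P_C(I-\lambda_iB_i)x_i^*$, so solutions correspond to fixed points of

$$G=P_C(I-\lambda_NB_N)\cdots P_C(I-\lambda_1B_1).\tag{1.1}$$

In 1975, Baillon [5] showed that the Cesàro means $\frac1{n+1}\sum_{i=0}^nS^ix$ converge weakly when $S:C\to C$ is nonexpansive and has a fixed point. In 1997, Shimizu and Takahashi [6] built a strongly convergent iteration from these means. In 2008, Takahashi, Takeuchi and Kubota [7] introduced the shrinking projection method. Deepho et al. [1, Theorem 3.1] combined the two devices to solve Problems 1 and 2 together with a fixed point problem. Their proof establishes six separate asymptotic relations. It then uses Bruck's lemma on Cesàro means [8], Opial's condition, demiclosedness and the Kadec–Klee property.

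The printed statement in [1] has to be read as its proof reads it, in two respects.

- The mean is printed as $\frac1{n+1}\sum_{i=1}^nS^i$, but the proof uses $\frac1{n+1}\sum_{i=0}^nS^i$.
- The $S^i$ are called a sequence of nonexpansive mappings, but the proof applies Bruck's lemma, which concerns the iterates of a single mapping.

Section 5 shows that the statement is false with the printed sum, and that with the corrected sum it is still false for arbitrary sequences.

There are general convergence principles for shrinking projections. Those of [7] and Chancelier [9] require a condition on all bounded approximate fixed point sequences. For ergodic means, that condition is checked through an asymptotic invariance lemma like Bruck's (see [9, Proposition 19]). Kimura and Takahashi [10] and Bauschke, Chen and Wang [11] instead obtain norm convergence first, and our Step 2 is the Cauchy argument of [11]. However, the abstract theorem of [11] assumes that the limit solves the problem, and this is the main thing to prove here.

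In this paper we prove the theorem of [1] directly, with three simplifications.

1. The split equilibrium step and the whole variational system are treated as one chain of mappings of the form $I-\lambda B$. One telescoping sum replaces the separate residual estimates.
2. The equilibrium conditions pass to the limit through a single comparison of two resolvents, with no semicontinuity or line-segment argument.
3. The Cesàro means are examined only at the limit point, where the triangle inequality replaces the ergodic lemma.

The elementary tools are known. Lemmas 2.1 and 2.2 are standard facts about averaged mappings and resolvents. Estimates like (3.4) and (3.6), for mappings with a common fixed point, appear in Cegielski, Reich and Zalas [12, Facts 2.7 and 2.8]. The factors of $G$ need not have a common fixed point, so we telescope differences of two orbits, as [1] does for $G$. For characterizations of fixed points by means of orbits in Banach spaces, see Suzuki [13]. None of these results is assumed below. The convergence proof takes from the literature only the fact that the projections and resolvents appearing in the algorithm are well defined.

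## 2. Preliminaries

Let $K$ be a nonempty closed convex set in a real Hilbert space $H$. A point $u\in K$ equals $P_Kx$ exactly when $\langle y-u,u-x\rangle\ge0$ for all $y\in K$. Hence

$$\|y-P_Kx\|^2\le\|y-x\|^2-\|P_Kx-x\|^2,\qquad y\in K.\tag{2.1}$$

We call $F:K\times K\to\mathbb R$ *admissible* if, for all $x,y,z\in K$:

- $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$;
- $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- $F(x,\cdot)$ is convex and lower semicontinuous.

These are conditions (i)–(iv) of [1]. For $r>0$ and $x\in H$, the *resolvent* $T_r^Fx$ is then defined [14, 15] as the unique $u\in K$ with

$$F(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\qquad y\in K.\tag{2.2}$$

It is immediate from (2.2) that $Fix(T_r^F)=EP(F)$, and that $T_r^F=P_K$ when $F=0$.

**Lemma 2.1.** *Let $B$ be $\eta$-ism, $0<\lambda<2\eta$ and $U=I-\lambda B$. For $d=x-y$ and $d'=Ux-Uy$,*

$$\|d\|^2-\|d'\|^2\ge\Big(\frac{2\eta}\lambda-1\Big)\|d-d'\|^2.$$

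*In particular, $U$ is nonexpansive.*

**Proof.** The left side equals $2\langle d-d',d\rangle-\|d-d'\|^2$. Since $d-d'=\lambda(Bx-By)$, we have $\langle d-d',d\rangle\ge\frac\eta\lambda\|d-d'\|^2$. □

**Lemma 2.2.** *Let $F$ be admissible and write $T_r=T_r^F$.*

(i) *$I-T_r$ is $1$-ism. In particular, so is $I-P_K$.*

(ii) *If $v_n\to w$, $T_{r_n}v_n\to w$ and $\liminf r_n>0$, then $w\in EP(F)$.*

**Proof.** Let $u=T_rx$ and $u'=T_sx'$. Test (2.2) for $u$ at $u'$, test it for $u'$ at $u$, and add. Since $F(u,u')+F(u',u)\le0$,

$$\Big\langle\frac{x-u}r-\frac{x'-u'}s,\ u-u'\Big\rangle\ge0.\tag{2.3}$$

For $s=r$ and $b=(x-u)-(x'-u')$, this reads $\langle b,x-x'-b\rangle\ge0$, which is (i). For (ii), take $(x,r)=(v_n,r_n)$ and $(x',s)=(w,1)$. In the limit, (2.3) becomes $-\|w-T_1w\|^2\ge0$. □

## 3. Main result

**Theorem 3.1.** *Let $F_1$ on $C$ and $F_2$ on $Q$ be admissible. For $1\le i\le N$, let $B_i:C\to H_1$ be $\eta_i$-ism and $0<\lambda_i<2\eta_i$, and define $G$ by (1.1). Let $S^0=I,S^1,S^2,\dots$ be nonexpansive self-mappings of $C$, and assume that*

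$$\mathcal F:=\Gamma\cap Fix(G)\cap\bigcap_{i\ge1}Fix(S^i)\ne\emptyset.$$

*Suppose that $0\le\alpha_n\le a<1$, that $r_n>0$ with $\liminf r_n>0$, and that $0<\gamma<2/L$, where $L>0$ and $L\ge\|A\|^2$. Starting from $x_0\in H_1$, $C_1=C$ and $x_1=P_Cx_0$, define*

$$\begin{cases}
u_n=T_{r_n}^{F_1}\big(x_n+\gamma A^*(T_{r_n}^{F_2}-I)Ax_n\big),\\
y_n=Gu_n,\\
z_n=\alpha_ny_n+(1-\alpha_n)M_ny_n,\qquad M_n=\frac1{n+1}\sum_{i=0}^nS^i,\\
C_{n+1}=\{z\in C_n:\|z_n-z\|\le\|x_n-z\|\},\\
x_{n+1}=P_{C_{n+1}}x_0.
\end{cases}\tag{3.1}$$

(a) *The sequence $\{x_n\}$ is well defined and converges strongly to a point $w\in\Gamma\cap Fix(G)$ satisfying*

$$\frac1{n+1}\sum_{i=0}^n\|w-S^iw\|^2\to0.\tag{3.2}$$

(b) *If the $S^i$ are the iterates of one mapping $S$, or if the sequence $S^1,S^2,\dots$ is periodic, then $w=P_{\mathcal F}x_0$.*

The spectral radius of $A^*A$ is $\|A\|^2$, so the case of iterates contains [1, Theorem 3.1], read as in Section 1. That theorem also assumes $\gamma<1/L$, upper semicontinuity of $F_2$, and a compactness condition (v) on the bifunctions.

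**Proof.** Put $R_n=I-T_{r_n}^{F_2}$ and $v_n=x_n-\gamma A^*R_nAx_n$, so that $u_n=T_{r_n}^{F_1}v_n$.

**Step 1.** *The basic inequality.*

The mapping $A^*R_nA$ is $\frac1L$-ism. Indeed, for $b=R_nAx-R_nAy$, Lemma 2.2(i) gives

$$\langle A^*b,x-y\rangle=\langle b,Ax-Ay\rangle\ge\|b\|^2\ge\tfrac1L\|A^*b\|^2.$$

Suppose $x_n$ has been defined. Then $y_n$ arises from $x_n$ by applying, in order, the $m=2N+2$ mappings

$$I-\gamma A^*R_nA,\quad T_{r_n}^{F_1},\quad I-\lambda_1B_1,\quad P_C,\quad\dots,\quad I-\lambda_NB_N,\quad P_C.\tag{3.3}$$

Lemma 2.1 applies to each of them, with $(\lambda,\eta)$ equal to $(\gamma,1/L)$, $(1,1)$ or $(\lambda_i,\eta_i)$. Let $\kappa>0$ be the least of the corresponding numbers $2\eta/\lambda-1$. It does not depend on $n$.

Let $p\in\mathcal F$. Send both $x_n$ and $p$ through (3.3), and let $d_n^j$ be the difference of their images after $j$ mappings. The first two mappings fix $p$, and the remaining ones carry $p$ to $Gp=p$. Thus

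$$d_n^0=x_n-p,\qquad d_n^1=v_n-p,\qquad d_n^2=u_n-p,\qquad d_n^m=y_n-p.$$

Also $\|z_n-p\|\le\|y_n-p\|$, because $M_n$ is nonexpansive and fixes $p$. Adding the $m$ inequalities from Lemma 2.1 therefore gives

$$\kappa\sum_{j=1}^m\|d_n^j-d_n^{j-1}\|^2\le\|x_n-p\|^2-\|z_n-p\|^2.\tag{3.4}$$

**Step 2.** *The sequences $\{x_n\}$ and $\{z_n\}$ have a common limit $w$.*

The condition $\|z_n-z\|^2\le\|x_n-z\|^2$ is affine in $z$, and by (3.4) it holds on $\mathcal F$. By induction, every $C_n$ is closed, convex and contains $\mathcal F$, so the iteration is well defined. By (2.1),

$$\|q-x_n\|^2\le\|q-x_0\|^2-\|x_n-x_0\|^2,\qquad q\in C_n.\tag{3.5}$$

Taking $q=p$ shows that $\|x_n-x_0\|$ is bounded. Taking $q=x_k$ with $k\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. Let $w\in C$ be the limit. Since $\|z_n-x_{n+1}\|\le\|x_n-x_{n+1}\|$, also $z_n\to w$.

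**Step 3.** *The limit lies in $\Gamma\cap Fix(G)$.*

The right side of (3.4) tends to $0$, so $d_n^j\to w-p$ for every $j$. In particular $v_n,u_n,y_n\to w$. Continuity of $G$ gives $Gw=w$, and Lemma 2.2(ii) gives $w\in EP(F_1)$. Since $R_nAp=0$, Lemma 2.2(i) yields

$$\|R_nAx_n\|^2\le\langle R_nAx_n,Ax_n-Ap\rangle=\tfrac1\gamma\langle x_n-v_n,x_n-p\rangle\to0.$$

So $Ax_n$ and $T_{r_n}^{F_2}Ax_n$ both tend to $Aw$, and $Aw\in EP(F_2)$ by Lemma 2.2(ii).

**Step 4.** *The Cesàro means at $w$.*

We have $\|M_ny_n-y_n\|\le\|z_n-y_n\|/(1-a)\to0$. As $M_n$ is nonexpansive and $y_n\to w$, it follows that $M_nw\to w$.

Put $\delta_i=\|w-S^iw\|$. Expanding $\|S^iw-p\|^2\le\|w-p\|^2$ gives $\delta_i^2\le2\langle w-S^iw,w-p\rangle$. Averaging over $i$,

$$\frac1{n+1}\sum_{i=0}^n\delta_i^2\le2\langle w-M_nw,w-p\rangle\to0.\tag{3.6}$$

This proves (a).

If the $S^i$ are the iterates of $S$, then

$$\delta_1\le\|w-S^{i+1}w\|+\|S^{i+1}w-Sw\|\le\delta_{i+1}+\delta_i.$$

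Of any two consecutive $\delta_i$, one is therefore at least $\delta_1/2$, and (3.6) forces $\delta_1=0$. In the periodic case $\delta_1,\delta_2,\dots$ is periodic, and (3.6) forces every $\delta_i$ to vanish. In both cases $w\in\mathcal F$.

Finally, letting $n\to\infty$ in (3.5) gives $\|w-x_0\|^2+\|q-w\|^2\le\|q-x_0\|^2$ for all $q\in\mathcal F$. So $w$ is the unique point of $\mathcal F$ nearest to $x_0$. □

## 4. Consequent results

The notation $\{S^i\}_{i=1}^n$ in [1] could also denote a fixed finite family. The same proof covers that reading.

**Corollary 4.1.** *In Theorem 3.1, replace the sequence $\{S^i\}$ by finitely many nonexpansive mappings $S_1,\dots,S_k:C\to C$, and replace $M_n$ by $\sum_{i=1}^kt_iS_i$, where $t_i>0$ and $\sum t_i=1$. If $\mathcal F=\Gamma\cap Fix(G)\cap\bigcap_{i=1}^kFix(S_i)$ is nonempty, then $x_n\to P_{\mathcal F}x_0$.*

**Proof.** Up to (3.6), the proof uses only that $M_n$ is a convex combination of nonexpansive mappings fixing each point of $\mathcal F$. Now (3.6) becomes $\sum t_i\|w-S_iw\|^2=0$. Hence $w\in\mathcal F$, and (3.5) identifies $w$ as before. □

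**Corollary 4.2.** *Let $N=1$ and $VI(C,B_1)=\{x\in C:\langle B_1x,y-x\rangle\ge0\ \forall y\in C\}$. Then Theorem 3.1 and Corollary 4.1 hold with $VI(C,B_1)$ in place of $Fix(G)$.*

**Proof.** The characterization of $P_C$ gives $Fix(P_C(I-\lambda_1B_1))=VI(C,B_1)$. □

For $k=1$ these results give Corollaries 4.2 and 4.3 of [1], the former with a constant step size.

## 5. Examples and convergence analysis

The following examples justify the reading adopted in Section 1. They play no part in the proof above.

In both we take $H_1=H_2$, a compact set $C=Q$, and

$$A=I,\qquad F_1=F_2=0,\qquad r_n=1,\qquad\gamma=\tfrac12,\qquad N=1.$$

Then $\Gamma=C$ and $u_n=x_n$. The bifunctions meet all the assumptions of [1], since condition (v) there is vacuous on a compact set.

**Example 5.1** (*The term $i=0$ cannot be omitted*). Let $C=[0,1]\subset\mathbb R$, $B_1=0$, $S^i=I$, $\alpha_n=\frac12$ and $x_0=1$. Then $\mathcal F=C$ and $P_{\mathcal F}x_0=1$. With the printed sum $\frac1{n+1}\sum_{i=1}^nS^i$, we get $z_1=\frac34$ and $C_2=[0,\frac78]$. Hence $x_n\not\to1$.

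**Example 5.2** (*Part (b) fails for arbitrary sequences*). Work in $\ell^2$ with its standard basis $e_0,e_1,\dots$, and let

$$C=\{\xi:-2\le\xi_0\le1,\ |\xi_k|\le2/k\ \text{for }k\ge1\}.$$

For $\xi\in\ell^2$, let $\xi_k^*$ be the $k$th largest of the positive parts $\xi_0^+,\xi_1^+,\dots$, counted with multiplicity. Put

$$V\xi=(\min\{\xi_0,0\},\xi_1^*,\xi_2^*,\dots).$$

Arranging two nonnegative sequences in decreasing order preserves their norms and does not decrease their inner product [16, Chapter X]. Consequently

$$\|V\xi-V\zeta\|^2\le|\min\{\xi_0,0\}-\min\{\zeta_0,0\}|^2+\sum_{k\ge0}|\xi_k^+-\zeta_k^+|^2\le\|\xi-\zeta\|^2.$$

Expanding this inequality shows that $B_1=I-V$ is $\frac12$-ism.

Let $S^1$ replace the coordinate $\xi_0$ by $-2$, and let $S^i=I$ for $i\ne1$. These are nonexpansive self-mappings of $C$. Choose

$$\lambda_1=\frac45,\qquad x_0=e_0,\qquad 1-\alpha_n=\frac{4(n+1)}{40n-29}\in\Big(\frac1{10},\frac8{11}\Big].$$

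Then $-2e_0\in\mathcal F$, and every point of $\mathcal F$ has $\xi_0=-2$.

Write $h_n=1/(4n-3)$ and $g_k=e_k-2e_0$. We claim that (3.1) produces

$$C_n=\{\xi\in C:\langle\xi,g_k\rangle\ge0\ \text{for }1\le k<n\},\qquad x_n=h_n\Big(e_0+2\sum_{k=1}^{n-1}e_k\Big).\tag{5.1}$$

The formula for $C_n$ implies the one for $x_n$. Indeed, the displayed point lies in $C$, is orthogonal to $g_1,\dots,g_{n-1}$, and equals $e_0+2h_n\sum_{k=1}^{n-1}g_k$. So it satisfies the characterization of $P_{C_n}e_0$.

The formula for $C_1$ is trivial. If (5.1) holds for $n$, then $Vx_n=x_n+h_n(e_n-e_0)$, and hence

$$y_n=x_n+\tfrac45h_n(e_n-e_0),$$

since this point lies in $C$. Its zeroth coordinate is $h_n/5$, so

$$z_n=y_n-\frac{1-\alpha_n}{n+1}\Big(2+\frac{h_n}5\Big)e_0=y_n-\tfrac45h_ne_0=x_n+\tfrac45h_ng_n.$$

Because $\langle x_n,g_n\rangle=-2h_n$ and $\|g_n\|^2=5$, we have $\|z_n\|=\|x_n\|$. Thus $\|z_n-\xi\|\le\|x_n-\xi\|$ is equivalent to $\langle\xi,g_n\rangle\ge0$, which completes the induction.

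Finally, $\|x_n\|^2=h_n\to0$. So $x_n\to0$, although $0\notin\mathcal F$.
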